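\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{maintheorem}{Main Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\EV}{\mathsf{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Stochastic Optimization from a Sufficient Statistic}
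\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many stochastic optimization problems, the optimal policy depends on the instance only through a few numbers, such as the reservation values of Pandora's Box or the reserve price of an auction. Atsidakou et al.\ showed that Pandora's Box can be learned online when the context determines these numbers and the distributions are otherwise adversarial. We characterize learning under this kind of assumption for every problem with finitely many policies and observations, every statistic, and every form of feedback. For the worst class of a given size, we determine the minimax regret up to a factor of $8$, including its dependence on that size. For learners that access the class through online regression and convex minimization, we determine it up to a factor of $18$. The two answers are the same one-round formula. The first measures information by the mutual information between the statistic and the feedback, and the second by the variance of the statistic's posterior mean. The difference can be decisive. Reservation values and stopping thresholds can be learned by regression. Myerson's reserve price cannot: for regular values in $[1,H]$, regression guarantees only a $(1+o(1))/\ln H$ fraction of the optimal revenue, which a seller can also obtain by ignoring the context.
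\end{abstract}

\section{Introduction}

A stochastic optimization problem asks for the best policy against a known distribution. The solution often uses very little of that distribution, as in the following examples.
\begin{itemize}
\item In Pandora's Box, a searcher pays to inspect alternatives. The optimal search needs one \emph{reservation value} per alternative \cite{Weitzman}.
\item In optimal stopping, offers arrive one at a time and only one can be accepted. The optimal rule needs one \emph{threshold} per offer.
\item In a single-item auction with identically distributed regular bidders, the optimal mechanism needs only a \emph{reserve price} \cite{Myerson}.
\end{itemize}

Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos \cite{ACGPT} turned this observation into a learning model. A new instance of Pandora's Box arrives in each round, together with a context. The reservation values are an unknown function of the context, and an adversary controls everything else about the distributions. They obtained sublinear regret by a reduction to online regression. They also suggested that the framework should extend to other problems, and named auctions with Myerson's reserve price as the next case.

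\paragraph{Realizability.}
A statistic that suffices for optimization need not suffice for learning. There are two possible obstacles. The adversary may vary the rest of the instance so that the feedback says nothing about the statistic. Or the feedback may be informative, but in a way that regression cannot use. The reduction in \cite{ACGPT} avoids both through a loss function specific to reservation values. This leaves the general question open: \emph{which statistics can be learned, at what rate, and when is regression enough?}

\subsection{Our Contribution}

We answer this question in terms of a single round of the problem. Put a prior on the instance. Each policy then has an expected regret, and its feedback carries some information about the statistic. Let $\Phi(\lambda)$ be the largest value, over priors, of the minimum over policies of
\[
\text{expected regret}\;-\;\lambda\cdot\text{information},
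\]
and let $R(T,C)=\min_{\lambda\ge0}\{T\Phi(\lambda)+\lambda C\}$.

\begin{maintheorem}[Informal]
Fix any finite problem, statistic and feedback model.
\begin{enumerate}
\item Measure information by mutual information. Once $N$ exceeds a fixed polynomial in $T$ and in the logarithm of the problem size, the minimax regret for the worst class of $N$ functions is $R(T,\ln N)$, up to a factor of $8$.
\item Measure information by the variance of the posterior mean of the statistic. Given an online regression oracle of complexity $C$, regret $R(T,C)$ is achievable with one call per round. Improving on it by more than a factor of $18$ requires a number of calls exponential in $C$, even with an additional oracle that minimizes any convex loss over the class.
\end{enumerate}
\end{maintheorem}

The upper bounds follow from a known minimax method. Our contribution is the pair of matching lower bounds. In both, each round uses a fresh context and a fresh draw from one prior. We show that the learner can do no better than a learner who knows only the prior, until it has accumulated an amount of information proportional to the complexity of the class. In the first case this follows by stopping each hypothesis separately when its posterior weight becomes large. In the second, we hide the true function behind a convex set of decoys, and show that each oracle call finds it with exponentially small probability.

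The theorem gives a simple test (Corollary~\ref{cor:test}). A statistic can be learned if and only if there is an optimal policy common to almost all instances whenever the statistic is \emph{independent} of the feedback. It can be learned by regression if and only if the same is true whenever the statistic is merely \emph{mean-independent} of the feedback.

Reservation values pass both tests. So do stopping thresholds, which gives a no-regret algorithm for contextual optimal stopping with adversarially changing distributions. The extension to auctions proposed in \cite{ACGPT} fails the second test as badly as possible (Theorem~\ref{thm:reserve}).

\subsection{Related Work}

For linear reservation values, Atsidakou et al.\ \cite{ACGPT} proved regret bounds of order $T^{3/4}$ with full information and $T^{5/6}$ with bandit feedback. Rates of order $\sqrt T$ are known under further assumptions, namely a fixed noise distribution \cite{LCWLR} or local curvature \cite{BCW}. These results concern particular problems and statistics.

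Our complexity measure is an offset form of the information ratio of Russo and Van Roy \cite{RVR}. Converting such a quantity into an algorithm is the \emph{exploration by optimization} method of Lattimore and Szepesv\'ari \cite{LS} and Lattimore and Gy\"orgy \cite{LG}; see also \cite{FRSS,XZ,LWZ}. Our upper bounds are instances of it, and we prove them only for completeness.

The closest general lower bounds use the decision-estimation coefficient \cite{FKQR,FGH,CFHQRX}. They hold for each model class separately, which ours do not. On the other hand, they differ from the corresponding upper bounds by a factor that grows with the size of the class. We close this gap for the worst class of a given size. Bounds of this type were studied for multi-armed bandits \cite{ADKLS,CIM}. We know of none for general problems.

Reductions from contextual bandits to online regression are due to Foster and Rakhlin \cite{FR}. Limits on the power of oracles have been proved for online learning \cite{HK} and reinforcement learning \cite{RF}. Our oracle lower bound uses Marton's transportation argument \cite{Marton}. The theory of property elicitation asks which statistics minimize an expected loss, or a convex one \cite{SPWZ,FFW}. Our learners need not minimize any fixed loss, and their feedback may depend on their actions.

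For reserve prices, Mohri and Mu\~noz Medina \cite{MM} showed that no useful convex surrogate is calibrated, and finding the best linear pricing rule is hard without realizability \cite{LPS}. Our lower bound holds under realizability and regularity, and allows arbitrary pricing rules.

\section{Problem Definition and Notation}\label{sec:prelims}

We first describe one round of the problem, then its online extension, and finally the complexity measure. All norms are Euclidean and all logarithms are natural.

\subsection{Problems and Statistics}

\begin{definition}[Problem]
A problem has a finite set $\Pi$ of policies, a finite set $\cO$ of observations, and a standard Borel space $\cI$ of instances. Running policy $\pi$ on instance $D$ incurs expected regret $r(\pi,D)\in[0,1]$ and produces feedback $o\sim P_{D,\pi}$. A \emph{statistic} is a map $\Gamma:\cI\to K$, where $K\subset\R^k$ is compact and convex with diameter at most $1$. All maps are measurable and known to the learner.
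\end{definition}

In Pandora's Box with finitely many possible values, an instance is a product distribution and a policy is an adaptive search strategy. The feedback consists of all values (full information) or those of the opened boxes (bandit feedback). The statistic is the vector of reservation values, suitably rescaled.

\subsection{Online Contextual Problems}

Let $F$ be a class of functions from a set $\cX$ of contexts to $\R^k$. In each round $t\in[T]$:
\begin{enumerate}
\item An adversary, who sees the past, chooses a context $x_t$ and an instance $D_t$.
\item The learner sees $x_t$ and chooses a policy $\pi_t$, possibly at random.
\item The learner observes $o_t\sim P_{D_t,\pi_t}$.
\end{enumerate}

\begin{assumption}[Realizability]
There is $f^*\in F$ such that $\Gamma(D_t)=f^*(x_t)$ for all $t$.
\end{assumption}

The learner's goal is to minimize $\Reg=\E\sum_{t=1}^T r(\pi_t,D_t)$.

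\subsection{Two Measures of Information}

For a prior $\nu$ on $\cI$ and a policy $\pi$, draw $D\sim\nu$ and $o\sim P_{D,\pi}$, and write $\Gamma=\Gamma(D)$. Let $r(\nu,\pi)=\E\, r(\pi,D)$, and define
\[
\MI(\nu,\pi)=\text{the mutual information of $\Gamma$ and $o$},\qquad
\EV(\nu,\pi)=\E\,\big\|\E[\Gamma\mid o]-\E\Gamma\big\|^2 .
\]

\begin{definition}[Complexity]
For $\mathsf J\in\{\MI,\EV\}$, let
\[
\Phi_{\mathsf J}(\lambda)=\sup_\nu\min_{\pi\in\Pi}\big\{r(\nu,\pi)-\lambda\,\mathsf J(\nu,\pi)\big\},\qquad
R_{\mathsf J}(T,C)=\min_{\lambda\ge0}\big\{T\Phi_{\mathsf J}(\lambda)+\lambda C\big\}.
\]
\end{definition}

\paragraph{Remark.} The function $\Phi_{\mathsf J}$ is nonincreasing. It is nonnegative, as a point prior shows, and it is continuous because $\MI\le\ln|\cO|$ and $\EV\le1$. Hence the minimum defining $R_{\mathsf J}$ is attained, and for each $a>0$ the equation $T\Phi_{\mathsf J}(\lambda)=a\lambda$ has a solution $\lambda\ge0$.

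\section{Learning with a Known Class}\label{sec:stat}

In this section the learner knows $F$ and has unlimited computation.

\begin{theorem}\label{thm:stat}
For every class of $N\ge2$ functions, some learner has $\Reg\le R_{\MI}(T,\ln N)+1$. Conversely, if
\begin{equation}\label{eq:N}
N\ge\big(21\,T\ln(e|\Pi|)\ln(e|\cO|)\big)^4,
\end{equation}
there is a class of $N$ functions on which every learner has worst-case regret at least $\frac18R_{\MI}(T,\ln N)-1$.
\end{theorem}

The upper bounds here and in Section~\ref{sec:oracle} use the same algorithm. It turns the feedback of each round into a \emph{score}, which is a function of the statistic. The score of the true statistic pays for the regret of the round, and the update rule keeps the sum of these scores bounded.

\medskip
\begin{algorithm}[H]
\caption{Learning from a statistic}\label{alg:main}
\KwIn{a parameter $\lambda$, a rule for forming score sets, and an update rule}
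\For{each round $t\in[T]$}{
Observe $x_t$ and form the score set $\cS_t$\\
Compute $p$ and $(s_{\pi,o})$ as in Lemma~\ref{lem:score}\\
Run $\pi_t\sim p$ and observe $o_t$\\
Update with the score $s_t=s_{\pi_t,o_t}$
}
\end{algorithm}

\subsection{Scores and Light Hypotheses}

We need two lemmas, both proved in Appendix~\ref{app:stat}. The first is the minimax step of \cite{LS,LG}.

\begin{lemma}\label{lem:score}
Let $\cI'\subseteq\cI$ be nonempty, and let $\cS$ be a compact convex set in a finite-dimensional space of functions on $\Gamma(\cI')$. Suppose that for every finitely supported prior on $\cI'$ there are a policy $\pi$ and scores $s_o\in\cS$ with $\E[r(\pi,D)-\lambda s_o(\Gamma(D))]\le b$. Then there are a distribution $p$ on $\Pi$ and scores $s_{\pi,o}\in\cS$ such that
\[
\E_{\pi\sim p,\;o\sim P_{D,\pi}}\big[r(\pi,D)-\lambda s_{\pi,o}(\Gamma(D))\big]\le b\qquad\text{for every }D\in\cI'.
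\]
\end{lemma}

The second says that a learner gains little by adapting its policy to the predictions of many hypotheses of small weight.

\begin{lemma}\label{lem:light}
Let $X_1,\dots,X_N$ be i.i.d., and let $0\le w_i\le\delta\le1$ with $\sum_iw_i\le1$. For each $\pi\in\Pi$, let $u_\pi\ge0$ satisfy $\E e^{u_\pi(X_1)}\le e$. Then
\[
\E\max_{\pi\in\Pi}\sum_iw_i\big(u_\pi(X_i)-\E u_\pi(X_1)\big)\le2\sqrt\delta\,\ln(e|\Pi|).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}[Proof of the upper bound]
Give each $f\in F$ initial weight $1$, and fix $\epsilon\in(0,1)$. In round $t$, let $q$ be the law of $f(x_t)$ under the normalized weights, and let $S$ be its support. Take $\cI'=\Gamma^{-1}(S)$, which contains $D_t$, and
\[
\cS_t=\Big\{s\in[-B,B]^S:\ \sum_{\gamma\in S}q(\gamma)e^{s(\gamma)}\le1\Big\},\qquad B=\ln\frac1{\epsilon\min_{\gamma\in S} q(\gamma)}.
\]
Given a prior $\nu$ on $\cI'$ and a policy $\pi$, let $\nu_o$ be the posterior law of $\Gamma$. The score $s_o=\ln((1-\epsilon)\nu_o/q+\epsilon)$ lies in $\cS_t$, and
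\[
\E\, s_o(\Gamma)\ge\ln(1-\epsilon)+\E\,\KL(\nu_o\|q)\ge\ln(1-\epsilon)+\MI(\nu,\pi).
\]
So Lemma~\ref{lem:score} applies with $b=\Phi_{\MI}(\lambda)-\lambda\ln(1-\epsilon)$.

Update by multiplying the weight of $f$ by $e^{s_t(f(x_t))}$. The total weight never increases, so $\sum_ts_t(f^*(x_t))\le\ln N$. Therefore $\Reg\le Tb+\lambda\ln N$. Choose the best $\lambda$ and a small enough $\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\lambda\ge0$ and a prior $\nu$ for which $\phi:=\min_\pi\{r(\nu,\pi)-\lambda\MI(\nu,\pi)\}$ is nonnegative.

\emph{The class.} Let $\cX=K^N$ and $f_i(x)=x_i$ for $i\in[N]$. Draw $i^*$ uniformly from $[N]$. In round $t$, draw the coordinates of $x_t$ independently from the law of $\Gamma$ under $\nu$, and draw $D_t$ from $\nu$ conditioned on $\Gamma=x_{t,i^*}$. This adversary is realizable with $f^*=f_{i^*}$.

With expectations over $D\sim\nu$, write
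\[
\bar r_\pi(\gamma)=\E[r(\pi,D)\mid\Gamma=\gamma],\qquad
P_{\gamma,\pi}=\E[P_{D,\pi}\mid\Gamma=\gamma],\qquad
P_\pi=\E P_{D,\pi},
\]
and let $\kappa_\pi(\gamma)=\KL(P_{\gamma,\pi}\|P_\pi)$. Then $\E\kappa_\pi(\Gamma)=\MI(\nu,\pi)$. By Jensen's inequality,
\begin{equation}\label{eq:kappa}
\E e^{\kappa_\pi(\Gamma)}\le\E\sum_{o:P_\pi(o)>0}\frac{P_{\Gamma,\pi}(o)^2}{P_\pi(o)}\le\E\sum_{o:P_\pi(o)>0}\frac{P_{\Gamma,\pi}(o)}{P_\pi(o)}\le|\cO|.
\end{equation}
Define
\[
L_t(i)=\prod_{s\le t}\frac{P_{x_{s,i},\pi_s}(o_s)}{P_{\pi_s}(o_s)},\qquad
Z_t=\frac1N\sum_iL_t(i),\qquad
w_t(i)=\frac{L_t(i)}{NZ_t}.
\]
Then $w_t$ is the posterior law of $i^*$ after round $t$. It is still the posterior after $x_{t+1}$ is revealed and $\pi_{t+1}$ is chosen, because $x_{t+1}$ is independent of $i^*$ and of the past.

\emph{One round.} Let $\tau_i$ be the first $t$ with $w_t(i)>N^{-1/2}$, or $T$ if there is none, and let $\tau=\tau_{i^*}$. The set $A_t=\{i:\tau_i\ge t\}$ is determined before round $t$, and $w_{t-1}\le N^{-1/2}$ on it. Conditioning first on $i^*$, $x_t$, $\pi_t$ and the past, and then averaging over $i^*$, gives
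\[
\E\Big[\mathbf 1_{\{\tau\ge t\}}\Big(r(\pi_t,D_t)-\lambda\ln\frac{L_t(i^*)}{L_{t-1}(i^*)}\Big)\Big]
=\E\sum_{i\in A_t}w_{t-1}(i)\,(\bar r_{\pi_t}-\lambda\kappa_{\pi_t})(x_{t,i}).
\]
For every fixed $\pi$, the function $\bar r_\pi-\lambda\kappa_\pi$ has mean at least $\phi$. Conditionally on the past, apply Lemma~\ref{lem:light} with $\delta=N^{-1/2}$ to the functions $1-\bar r_\pi$, and again to the functions $\kappa_\pi/\ln(e|\cO|)$. The latter satisfy its hypothesis by \eqref{eq:kappa} and Jensen's inequality. The right-hand side is therefore at least
\[
\phi\Pr[\tau\ge t]-2N^{-1/4}\ln(e|\Pi|)\big(1+\lambda\ln(e|\cO|)\big)\ \ge\ \phi\Pr[\tau\ge t]-\frac{1+\lambda}T,
\]
where we used \eqref{eq:N}. Since $r\ge0$, summing over $t$ yields
\begin{equation}\label{eq:sum}
\Reg\ge\E\big[\phi\tau+\lambda\ln L_\tau(i^*)\big]-1-\lambda.
\end{equation}

\emph{The stopping time.} The ratio $Z_t/Z_{t-1}$ equals the conditional probability of $o_t$, given the learner's view, divided by $P_{\pi_t}(o_t)$. Hence $1/Z_t$ is a nonnegative supermartingale starting at $1$. The same holds for $1/L_t(i^*)$ in the filtration that also contains $i^*$. By Ville's inequality, each process exceeds $e^u$ at some time with probability at most $e^{-u}$. Thus
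\[
\xi:=\max_{0\le t\le T}\ln\frac1{Z_t}+\max_{0\le t\le T}\ln\frac1{L_t(i^*)}
\]
is a sum of two nonnegative terms and has $\E\xi\le2$.

If $\tau<T$, then $\ln L_\tau(i^*)=\ln(Nw_\tau(i^*))+\ln Z_\tau\ge\frac12\ln N-\xi$. If $\tau=T$, then $\ln L_\tau(i^*)\ge-\xi$. Substituting into \eqref{eq:sum},
\[
\Reg\ge\min\Big\{T\phi,\ \frac\lambda2\ln N\Big\}-3\lambda-1.
\]

\emph{The parameters.} Choose $\lambda$ so that $T\Phi_{\MI}(\lambda)=\frac\lambda2\ln N$, and call this common value $U$. Then $R_{\MI}(T,\ln N)\le3U$. Choose $\nu$ with $\phi\ge\frac78\Phi_{\MI}(\lambda)$. Condition \eqref{eq:N} implies $\ln N\ge12$, so $3\lambda\le U/2$. We conclude that $\Reg\ge\frac38U-1\ge\frac18R_{\MI}(T,\ln N)-1$.
\end{proof}

\section{Reduction to Online Regression}\label{sec:oracle}

The algorithm above keeps a weight for each function in $F$. We now consider learners that know the problem but can access $F$ only through oracles.

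\begin{definition}[Oracles]
An \emph{online regression oracle of complexity $C$} for $F$ repeatedly receives a context $x_j$, returns a prediction $\hat\gamma_j\in\R^k$, and receives a vector $g_j\in\R^k$. For every finite sequence of inputs and every $f\in F$, it guarantees
\begin{equation}\label{eq:oracle}
\sum_j\Big(2\ip{g_j}{\hat\gamma_j-f(x_j)}-\|g_j\|^2\Big)\le C.
\end{equation}
When $\cX$ is finite, a \emph{minimization oracle} receives any real-valued convex function of the table of values $(f(x))_{x\in\cX}$ and returns an exact minimizer in $F$.
\end{definition}

\paragraph{Remark.} Inequality \eqref{eq:oracle} is the standard guarantee of online convex optimization. Feeding the oracle scaled gradients gives regret $G\sqrt{CT}$ for any convex $G$-Lipschitz losses, including the linear-quadratic loss of \cite{ACGPT}. For linear maps $x\mapsto Wx$ with $\|x\|\le1$ and Frobenius norm $\|W\|_{\mathrm F}\le M$, gradient descent with step size $1$ is an oracle with $C=M^2$, in any dimension. For $N$ functions into $K$, exponential weights is an oracle with $C=\frac12\ln N$.

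In the lower bound, the learner may use both oracles. It may run any number of copies of the online oracle, on any inputs, including repeated and future contexts. Each step of a copy and each minimization counts as one call. All other computation is free.

\begin{theorem}\label{thm:oracle}
Given an online regression oracle of complexity $C$, Algorithm~\ref{alg:main} makes one call per round and has $\Reg\le R_{\EV}(T,C)$. Conversely, let $C\ge7$. For every learner that makes at most $Q$ calls, there are a convex class, an online regression oracle of complexity $C$ and a minimization oracle for that class, and a realizable adversary, such that
\[
\Reg\ge\tfrac1{18}R_{\EV}(T,C)-TQe^{-C/8}.
\]
\end{theorem}

Apart from its oracle call, each round of the algorithm solves a convex feasibility problem whose size does not depend on $F$ or $T$.

\subsection{Hiding the True Function}

Let $\cX=[T]$, and identify functions into $K$ with points of $K^T\subset\R^{kT}$. Fix $m\in K$, and let $\mathbf m$ be the constant function with value $m$. The decoys are
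\[
F_0=\{f\in K^T:\ \|f-\mathbf m\|^2\le C/4\}.
\]
For $f^*\in K^T$, the class will be the convex hull $F$ of $F_0\cup\{f^*\}$. The next two lemmas, proved in Appendix~\ref{app:oracle}, show that the oracles rarely have to reveal anything about $f^*$.

\begin{lemma}\label{lem:blind}
Let $C\ge7$. There are \emph{blind} procedures for answering oracle calls, depending only on $F_0$, with the following properties.
\begin{enumerate}
\item Each call to them determines an open halfspace, possibly empty, that is disjoint from $F_0$.
\item For every $f^*\in K^T$, the class $F$ has an online regression oracle of complexity $C$ and a minimization oracle that agree with the blind procedures as long as $f^*$ lies in none of these halfspaces.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:half}
Let $f$ be a random point of $K^T$ whose $T$ values are independent, and suppose that $\|\E f-\mathbf m\|^2\le C/16$. Then any open halfspace disjoint from $F_0$ contains $f$ with probability at most $e^{-C/8}$.
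\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:oracleproof}

\begin{proof}[Proof of the upper bound]
In round $t$, obtain $\hat\gamma_t$ from the oracle. Take $\cI'=\cI$, and let $\cS_t$ consist of the functions
\[
\gamma\mapsto2\ip{g}{\hat\gamma_t-\gamma}-\beta,\qquad\text{where }\ \|g\|^2\le\beta\le\max_{\gamma'\in K}\|\hat\gamma_t-\gamma'\|^2.
\]
Given a prior $\nu$ and a policy $\pi$, choose $s_o$ with $g=\hat\gamma_t-\E[\Gamma\mid o]$ and $\beta=\|g\|^2$. Then
\[
\E\, s_o(\Gamma)=\E\,\|\hat\gamma_t-\E[\Gamma\mid o]\|^2\ge\EV(\nu,\pi).
\]
So Lemma~\ref{lem:score} applies with $b=\Phi_{\EV}(\lambda)$. Update by passing the vector $g$ of the score $s_t$ to the oracle. By \eqref{eq:oracle}, $\sum_ts_t(f^*(x_t))\le C$. Hence $\Reg\le T\Phi_{\EV}(\lambda)+\lambda C$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\lambda\ge0$ and a prior $\nu$ for which $\phi:=\min_\pi\{r(\nu,\pi)-\lambda\EV(\nu,\pi)\}$ is nonnegative. Let $m=\E_\nu\Gamma$. Draw $D_1,\dots,D_T$ independently from $\nu$, and set $x_t=t$ and $f^*(t)=\Gamma(D_t)$. In the \emph{real run}, the learner uses the oracles of Lemma~\ref{lem:blind}. In the \emph{blind run}, it uses the blind procedures. Couple the runs so that they are identical until an oracle answer differs.

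Consider the blind run. The learner's only information about the instances is its feedback. Conditionally on its view after round $t$, the instances are therefore independent. For $s\le t$, the instance $D_s$ has its one-round posterior given $(\pi_s,o_s)$, and for $s>t$ it has law $\nu$. Thus the squared distance from $\mathbf m$ to the conditional mean of $f^*$ is
\[
S_t=\sum_{s\le t}\big\|\E[\Gamma(D_s)\mid\pi_s,o_s]-m\big\|^2.
\]
Let $\tau$ be the first $t$ with $S_t>C/16$, or $T$ if there is none. By Lemma~\ref{lem:half}, any call made before the choice of $\pi_\tau$ has conditional probability at most $e^{-C/8}$ of producing a halfspace that contains $f^*$. A union bound gives
\begin{equation}\label{eq:couple}
\Pr[\text{the two runs differ by round }\tau]\le Qe^{-C/8}.
\end{equation}

In the blind run, $D_t$ is independent of $\pi_t$ and of the past. Given these, the expected regret of round $t$ is $r(\nu,\pi_t)$, and the expected increment of $S_t$ is $\EV(\nu,\pi_t)$. Hence
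\[
\E\sum_{t\le\tau}r(\pi_t,D_t)\ge\E[\phi\tau+\lambda S_\tau]\ge\min\{T\phi,\ \lambda C/16\}.
\]
By \eqref{eq:couple}, the regret of the real run is at least this minimum minus $TQe^{-C/8}$.

Choose $\lambda$ so that $T\Phi_{\EV}(\lambda)=\lambda C/16$, and call this value $U$. Then $R_{\EV}(T,C)\le17U$. Choose $\nu$ with $\phi\ge\frac{17}{18}\Phi_{\EV}(\lambda)$. This gives the stated bound on average over $D_1,\dots,D_T$, and hence for some fixed sequence.
\end{proof}

\paragraph{Remark.} The proof of \eqref{eq:couple} does not use the finiteness of $\Pi$ or $\cO$. If $\EV(\nu,\pi)=0$ for every $\pi$, then $\tau=T$, and \eqref{eq:couple} covers the entire run.

\section{Applications}\label{sec:apps}

Proofs omitted from this section are in Appendix~\ref{app:apps}.

\subsection{Which Statistics Can Be Learned}

Call a prior \emph{silent} if $\Gamma$ is independent of the feedback of every policy. Call it \emph{mean-silent} if $\E[\Gamma\mid o]$ is constant for every policy. Call it \emph{harmless} if $r(\nu,\pi)=0$ for some $\pi$.

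\begin{corollary}\label{cor:test}
Suppose that $\cI$ is a compact metric space on which $r$, $P$ and $\Gamma$ are continuous.
\begin{enumerate}
\item Regret $o(T)$ is achievable for all classes with $\ln N=o(T)$ if and only if every silent prior is harmless.
\item Regret $o(T)$ is achievable with $\poly(T)$ calls, for all classes given by oracles with $C=o(T)$, if and only if every mean-silent prior is harmless.
\end{enumerate}
\end{corollary}

A sufficient statistic can fail even the first test. Suppose an asset should be accepted exactly when its variance is below $1/8$, the statistic is the variance, and the feedback is one sample. A fair coin and a uniformly chosen constant in $\{0,1\}$ produce the same feedback but require different decisions.

The quantitative bounds also recover sharp rates from one-round calculations. Consider contextual bandits with $A\ge2$ arms and Bernoulli rewards, where the statistic is the vector of means. Let one uniformly random arm have mean $\frac12+\epsilon$, and let the others have mean $\frac12$. Every arm has regret at least $\epsilon/2$ and mutual information at most $4\epsilon^2/A$. Optimizing $\epsilon$ gives $\Phi_{\MI}(\lambda)\ge\min\{\frac18,\frac A{64\lambda}\}$. Under \eqref{eq:N}, Theorem~\ref{thm:stat} then gives regret $\Omega(\min\{T,\sqrt{AT\ln N}\})-1$. This matches \cite{FR} and, in this range of $N$, removes the factor $\sqrt{\ln A}$ lost in \cite{ADKLS}. The analogous question for adversarial expert advice was settled in \cite{CIM}.

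\subsection{Pandora's Box and Optimal Stopping}

In both problems there are $n$ independent values $v_1,\dots,v_n$, drawn from a fixed finite subset of $[0,1]$. In Pandora's Box, opening box $i$ costs $c_i\in(0,1]$, and the searcher minimizes the opening costs plus the smallest value found. The statistic consists of the reservation values $\sigma_i$, defined by $\E(\sigma_i-v_i)_+=c_i$. In optimal stopping, the values arrive in order, and the learner maximizes the one value it accepts. The statistic consists of the optimal thresholds, defined by $\theta_n=0$ and $\theta_i=\E\max\{v_{i+1},\theta_{i+1}\}$.

\begin{proposition}\label{prop:search}
For both problems with full information, $R_{\EV}(T,C)\le\poly(n)\,C^{1/4}T^{3/4}$. For $C\le T$, these exponents are optimal already for $n=2$. If only the inspected values are observed, both problems still pass both tests of Corollary~\ref{cor:test}.
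\end{proposition}

For Pandora's Box, this recovers the $T^{3/4}$ rate of \cite{ACGPT} and shows that it is optimal for reductions to this oracle. For optimal stopping, it replaces the fixed noise distribution of \cite{LCWLR} by realizability of the thresholds alone, at the cost of a slower rate.

\subsection{Myerson's Reserve Price}

A seller posts a price to one buyer with value $v\in[1,H]$, and then observes $v$. Write $q(p)=\Pr[v\ge p]$. The distribution is \emph{regular} if $1/q$ is convex on the interval where $q>0$. This is the usual condition that virtual values are nondecreasing, with an atom allowed at the top of the support. We consider regular distributions for which $p\,q(p)$ has a unique maximizer, the reserve price. The statistic is the reserve price divided by $H$.

For a known class of $N$ pricing rules, exponential weights earns the optimal revenue up to $O(H\sqrt{T\ln N})$. At the other extreme, a seller can ignore the context and post price $1$ with probability $1/(1+\ln H)$, and otherwise a log-uniform price in $[1,H]$. This earns $v/(1+\ln H)$ in expectation from every value $v$. Regression cannot asymptotically improve on that ratio.

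\begin{theorem}\label{thm:reserve}
Let $L=\ln H>1$ and $C\ge7$. For every learner that makes at most $Q$ oracle calls, there is a distribution over convex classes, oracles of complexity $C$, and realizable sequences of regular distributions, such that
\[
\E[\text{revenue}]\le\frac{L+1}{(L-1)(L-2\ln L)}\;\E[\text{optimal revenue}]+HTQe^{-C/8}+1.
\]
\end{theorem}

The optimal revenue is at least $T$, so the ratio is $(1+o(1))/\ln H$ when $H$ and $T/\ln H$ are large and $Q\le e^{C/8}/(HT)$.

\begin{proof}
Let $m=H/L$ and $a=H/L^2$, so that $1<a<m<H$. For $c\in[1,H]$, let $U_c$ be the distribution on $[c,H]$ with $q(p)=c/p$. Every price in $[c,H]$ is optimal for $U_c$. For now we designate one of these prices as the reserve, and we remove the ties at the end. Let $\mu$ be the following finite measure on regular instances:
\begin{itemize}
\item $U_1$, with reserve $H$, has mass $1/(H-m)$;
\item $U_a$, with reserve $a$, has mass $1/(a(m-a))$;
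\item the point mass $\delta_c$, with reserve $c\in[1,a)$, has density $1/(c^2(m-c))$.
\end{itemize}
Let $\nu$ be $\mu$ normalized, and let $p^*(D)$ denote the reserve. Since $U_1=\frac1aU_a+\int_1^a\delta_c\,c^{-2}\,dc$, we have the identity of measures
\[
\int\big(p^*(D)-m\big)\,D\;d\mu(D)=U_1-\frac1aU_a-\int_1^a\delta_c\,\frac{dc}{c^2}=0.
\]
Thus $\E[p^*\mid v]=m$, and $\nu$ is mean-silent.

The same decomposition gives $\int D\,d\mu\le\big(\frac1{H-m}+\frac1{m-a}\big)U_1$. No price earns more than $1$ from $U_1$. So the revenue of any fixed price, integrated against $\mu$, is at most
\[
\frac1{H-m}+\frac1{m-a}=\frac1m\cdot\frac{L+1}{L-1}.
\]
The integrated optimal revenue is at least
\[
\int_1^a\frac{dc}{c(m-c)}\ge\frac{\ln a}m=\frac{L-2\ln L}m.
\]
Use $\nu$ in the construction of Section~\ref{sec:oracleproof}. In the blind run, each price is independent of the current instance, so the revenue is bounded by the stated fraction of the optimum. By \eqref{eq:couple} and the remark following that proof, the real run earns at most $HTQe^{-C/8}$ more.

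To remove the ties, replace $U_1$ by the distribution with $1/q(p)=1+(1-\zeta)(p-1)$ on $[1,H]$. Replace $U_a$ by the distribution with $1/q(p)=1+(1+\zeta)(p-a)/a$ on $[a,H]$. For $\zeta\in(0,1)$, both are regular, with unique reserves $H$ and $a$ respectively. The function $f^*$ and the oracles are unchanged. As $\zeta\to0$, these distributions converge to $U_1$ and $U_a$ in total variation. A small enough $\zeta$ therefore changes the inequality by at most $1$.
\end{proof}

\section{Conclusion and Further Directions}

Learning from a statistic is governed by a one-round tradeoff between regret and information. A learner that knows the class can use any dependence between the statistic and the feedback. A learner that relies on regression can use only changes in the conditional mean. This explains why the approach of \cite{ACGPT} works for reservation values, and why its reduction to regression does not extend to reserve prices.

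Our results have three limitations. The lower bounds concern the worst class of a given complexity, and particular classes may be easier. Theorem~\ref{thm:oracle} is an oracle bound, and it does not cover online oracles with logarithmic regret for curved losses, which some classes admit. Finally, the convex program in Algorithm~\ref{alg:main} can be large when the policies are described succinctly. Extending the characterization to other oracles, and finding general conditions under which this program can be solved quickly, are natural next steps.

\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:stat}}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Use the variables $p(\pi)$ and $p(\pi)s_{\pi,o}$. As $p$ ranges over distributions and the scores range over $\cS$, these variables range over a compact convex set. For each $D$, the desired inequality is linear in them.

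For any finite set of instances, the hypothesis and the minimax theorem give a point that satisfies all the corresponding inequalities. The closed sets defined by the individual inequalities therefore have the finite intersection property. By compactness, they have a common point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Let $u=u_\pi(X_1)$ and $0\le\theta\le\frac12$. We have $e^{\theta u}\le1+\theta u+\frac12\theta^2u^2e^{u/2}$ and $u^2e^{u/2}\le16e^{-2}e^u$. Since $\E e^u\le e$, it follows that
\[
\ln\E e^{\theta(u-\E u)}\le(8/e)\theta^2\le3\theta^2.
\]
Set $\eta=1/(2\sqrt\delta)$, so that $\eta w_i\le\frac12$. Bounding the maximum of the exponentials by their sum, and using $\sum_iw_i^2\le\delta$, the expected maximum is at most
\[
\frac{\ln|\Pi|+3\eta^2\sum_iw_i^2}{\eta}\le2\sqrt\delta\,\Big(\ln|\Pi|+\frac34\Big).\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:oracle}}\label{app:oracle}

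\begin{proof}[Proof of Lemma~\ref{lem:blind}]
\emph{Minimization.} Given a convex function $\ell$, the blind procedure returns a minimizer $f_0$ over $F_0$. There is a subgradient $u$ of $\ell$ at $f_0$ with $\ip u{f-f_0}\ge0$ for all $f\in F_0$. The halfspace of this call is $\{f:\ip u{f-f_0}<0\}$. If $f^*$ is outside it, then so is all of $F$. In that case $f_0$ minimizes $\ell$ over $F$, and the real oracle returns it. Otherwise the real oracle returns any minimizer over $F$.

\emph{Online regression.} Projected gradient descent on $F_0$, started at $\mathbf m$ with step size $\eta$, makes predictions in $K$. For every $f\in F_0$ it guarantees
\begin{equation}\label{eq:ogd}
2\sum_j\ip{g_j}{\hat\gamma_j-f(x_j)}\le\frac C{4\eta}+\eta\sum_j\|g_j\|^2.
\end{equation}
The blind procedure runs it with $\eta=1$. After each step, the halfspace consists of those $f$ for which the sum in \eqref{eq:oracle}, over the steps so far, exceeds $C/4$. By \eqref{eq:ogd}, it is disjoint from $F_0$.

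The real oracle follows the blind procedure until $f^*$ first lies in this halfspace. A single term of \eqref{eq:oracle} is at most $\|\hat\gamma_j-f(x_j)\|^2\le1$. So during this first phase, the sum is at most $C/4+1$ for every $f\in F_0\cup\{f^*\}$.

Afterwards, the real oracle averages two predictors using exponential weights with rate $2$. One predictor is $f^*$, and the other is a fresh run of gradient descent with $\eta=\frac12$. The two losses in step $j$ differ by at most $\|g_j\|$. By Hoeffding's lemma, twice the regret against either predictor is at most $\ln2+\frac12\sum_j\|g_j\|^2$. Together with \eqref{eq:ogd}, this shows that the second phase adds at most $C/2+\ln2$ to \eqref{eq:oracle}, for every $f\in F_0\cup\{f^*\}$.

The total is at most $\frac34C+1+\ln2\le C$. Since \eqref{eq:oracle} is affine in $f$, it holds on all of $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
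Let $\rho=\prod_t\rho_t$ be the law of $f$, and let $A$ be the halfspace. We may assume $\rho(A)>0$. Let $\rho'$ be $\rho$ conditioned on $A$, with marginals $\rho'_t$ and mean $z$. By convexity, $z\in A\cap K^T$, so $z\notin F_0$ and $\|z-\mathbf m\|>\sqrt C/2$. Hence $\|z-\E f\|\ge\sqrt C/4$.

Since $K$ has diameter at most $1$, the means of $\rho'_t$ and $\rho_t$ differ by at most their total variation distance. Pinsker's inequality and the product structure of $\rho$ give
\[
\frac C{16}\le\|z-\E f\|^2\le\frac12\sum_t\KL(\rho'_t\|\rho_t)\le\frac12\KL(\rho'\|\rho)=\frac12\ln\frac1{\rho(A)}.\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\Phi_{\mathsf J}(\infty)=\lim_{\lambda\to\infty}\Phi_{\mathsf J}(\lambda)$. If this limit is zero, then $R_{\mathsf J}(T,C)=o(T)$ whenever $C=o(T)$. If it is positive, then $R_{\mathsf J}(T,C)\ge T\Phi_{\mathsf J}(\infty)$. Theorems~\ref{thm:stat} and~\ref{thm:oracle} then give linear regret, for instance with $\ln N$ or $C$ of order $\sqrt T$. It remains to show that $\Phi_{\mathsf J}(\infty)$ is the maximum of $\min_\pi r(\nu,\pi)$ over priors with $\mathsf J(\nu,\pi)=0$ for all $\pi$.

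Each such prior gives a lower bound on $\Phi_{\mathsf J}(\lambda)$ for every $\lambda$. Conversely, choose priors $\nu_j$ within $1/j$ of the supremum defining $\Phi_{\mathsf J}(j)$. Then $\mathsf J(\nu_j,\pi)\le2/j$ for every $\pi$. A subsequence converges weakly to a prior $\nu$, and $\min_\pi r(\nu,\pi)\ge\Phi_{\mathsf J}(\infty)$.

For $\mathsf J=\MI$, Pinsker's inequality shows that $\mathrm{Cov}_{\nu_j}(\psi(\Gamma),P_{D,\pi}(o))\to0$ for every continuous $\psi$, every $\pi$ and every $o$. For $\mathsf J=\EV$, the Cauchy--Schwarz inequality shows the same for every linear $\psi$. These covariances are continuous in the prior, so they vanish under $\nu$. Thus $\nu$ is silent in the first case and mean-silent in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
We use unscaled statistics and regrets, since normalization changes them only by factors polynomial in $n$. Fix a prior. Let $m$ be the mean of the statistic, and let $V$ be the value of $\EV$ under full information. For every coordinate $\Gamma_i$ and bounded function $\psi$,
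\begin{equation}\label{eq:cov}
\big|\E[(\Gamma_i-m_i)\psi(v)]\big|\le\sqrt V\,\sup|\psi|.
\end{equation}

\emph{Pandora's Box.} Let $\Delta_i=\E[(m_i-v_i)_+\mid D]-c_i$. By the robustness bound of \cite[Section~3.1]{ACGPT}, Weitzman's policy run with reservation values $m$ has regret at most $\sum_i|\Delta_i|$ on $D$. The function $z\mapsto\E[(z-v_i)_+\mid D]$ is nondecreasing and $1$-Lipschitz, and it equals $c_i$ at $\sigma_i$. Hence $\Delta_i^2\le(m_i-\sigma_i)\Delta_i$. Applying \eqref{eq:cov} with $\psi=(m_i-v_i)_+-c_i$ gives $\E\Delta_i^2\le2\sqrt V$. The expected regret is therefore at most $2nV^{1/4}$.

\emph{Optimal stopping.} Let $\delta_i$ be the standard deviation of $\theta_i$ under the prior, so that $\delta_n=0$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\begin{align*}
\delta_i^2&=\E\big[(\theta_i-m_i)\max\{v_{i+1},\theta_{i+1}\}\big]\\
&\le\E\big[(\theta_i-m_i)\max\{v_{i+1},m_{i+1}\}\big]+\delta_i\delta_{i+1}\le\sqrt V+\delta_i\delta_{i+1}.
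\end{align*}
Thus $\delta_i\le\delta_{i+1}+V^{1/4}$, and so $\delta_i\le nV^{1/4}$. Now run the policy with thresholds $m$. It deviates from the optimal decision at step $i$ only if $v_i$ lies between $m_i$ and $\theta_i$. The deviation then loses $|v_i-\theta_i|\le|m_i-\theta_i|$ relative to optimal continuation. Summing over the steps, the expected regret is at most $\sum_i\delta_i\le n^2V^{1/4}$.

In both problems,
\[
\Phi_{\EV}(\lambda)\le\sup_{V\ge0}\{\poly(n)V^{1/4}-\lambda V\}=\poly(n)\lambda^{-1/3}.
\]
Taking $\lambda=(T/C)^{3/4}$ proves the upper bound. With partial feedback, one policy still inspects every value. So a mean-silent prior has $V=0$, and it is harmless by the bounds above. Every silent prior is mean-silent, so both tests are passed.

\emph{Lower bound.} Let $v_1=\frac12$. Let $v_2$ be Bernoulli with mean $\beta=\frac12\pm\delta$, where the two signs are equally likely. For Pandora's Box take $c_1=c_2=1$, so that $\sigma_2=1+\beta$ and opening a second box never helps. For optimal stopping, $\theta_1=\beta$. In both problems, every policy has expected regret at least $\delta/2$. Also $\E[\beta\mid v_2]=\frac12\pm2\delta^2$, so $V=4\delta^4$. Choosing $\delta$ to be a small constant times $\min\{1,\lambda^{-1/3}\}$ gives $\Phi_{\EV}(\lambda)=\Omega(\min\{1,\lambda^{-1/3}\})$. Hence $R_{\EV}(T,C)=\Omega(C^{1/4}T^{3/4})$ for $C\le T$.
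\end{proof}

\end{document}
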